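# Quantifying Uncertainty to Every Order: Edgeworth Expansions for the Kaplan–Meier and Greenwood Estimators when Failures and Censoring Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwood's standard error is random, and so is every estimate of its variability. We show that inference can account for this regress to any order. We consider i.i.d. independently right-censored data at a fixed time. We assume that the probability of event-free follow-up to that time is positive, and that the continuous parts of the observed failure and censoring distributions overlap before it. No smoothness is required, and ties are allowed. The joint law of the Kaplan–Meier and Greenwood estimators, and the laws of their studentized versions, then have Edgeworth expansions of every order. Two consequences follow. The $j$ times iterated bootstrap has coverage error $O(n^{-(j+1)/2})$ for every $j$. The Thomas–Grunkemeier likelihood ratio is Bartlett correctable, with an explicit count-based factor and coverage error $O(n^{-2})$. All bounds are uniform when the follow-up probability and the overlap are bounded below. The overlap assumption cannot be omitted. The proof controls the characteristic function at all polynomial frequencies by exchanging Thue–Morse patterns of failures and censorings.

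## 1 Introduction

A survival probability is usually reported as a Kaplan–Meier estimate (Kaplan and Meier, 1958) with a standard error from the formula of Greenwood (1926). Rodenkirchen (2024, 2026) studied the sampling variability of this variance estimate. He obtained its first-order limit theory and an estimator of its variance, built from single and pairwise sums over the risk sets.

That estimator is random too, and correcting for its error creates a further error. For inference, the question is whether such corrections can be continued indefinitely with a gain in accuracy at each step. An answer requires expansions of distribution functions to arbitrary order, for a class of statistics that contains all the corrections.

Such a theory is classical for smooth functions of sample means under Cramér's condition (Bhattacharya and Ghosh, 1978). It underlies the iterated bootstrap (Beran, 1987; Hall and Martin, 1988) and the Bartlett correction of empirical likelihood (DiCiccio, Hall and Romano, 1991). The Kaplan–Meier estimator lies outside that model. It depends on the data only through a finite sequence of zeros and ones, so its law is discrete.

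Low-order expansions and bootstrap accuracy for censored data were studied by Chang (1991), Lai and Wang (1993), Chen and Lo (1996) and Gross and Lai (1996). General results for symmetric statistics reach a remainder of $o(n^{-1})$ (Bickel, Götze and van Zwet, 1986; Bloznelis and Götze, 2022). We know of no valid expansion of the Kaplan–Meier distribution beyond that order. In particular, these results cannot give the accuracy $O(n^{-2})$ expected of a Bartlett correction to the likelihood ratio of Thomas and Grunkemeier (1975). Mykland (1995) derived the relevant cumulant cancellations for closely related dual likelihood statistics.

The present article establishes expansions of every order at a fixed time, assuming positive follow-up probability and overlap of failures and censoring. We deduce that each iteration of the censored-data bootstrap of Efron (1981) gains a factor $n^{-1/2}$ in the error bound. We also prove that the Thomas–Grunkemeier statistic is Bartlett correctable. Its correction consists of the three single sums in Rodenkirchen's formula.

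The main difficulty is the characteristic function at high frequencies. Replacing a Thue–Morse pattern of $2^k$ consecutive failure indicators by its complement changes a standardized statistic by about $n^{-k-1/2}$. A sample contains many such patterns, so it carries independent randomness on arbitrarily fine polynomial scales. The cancellation property of these patterns goes back to Prouhet (1851). Counting scores that avoid a lattice is a device from rank statistics (Albers, Bickel and van Zwet, 1976), and block exchanges were used for nilpotent random walks by Diaconis and Hough (2021).

Section 2 fixes the notation, and Section 3 states the expansion. Sections 4 and 5 prove it. Section 6 treats the bootstrap and the Bartlett correction, and Section 7 discusses the scope of the results. The Appendix contains two martingale identities and the cumulant relations they imply.

## 2 Setup, Notation, and Assumptions

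### 2.1 Observed data and ranks

Fix a time $t$. For event times $T_i$ and censoring times $C_i$, $i=1,\dots,n$, we observe $X_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$. Write $S=P(T>t)$. The *mark* of subject $i$ is $\delta_i=\Delta_i\mathbf 1\{X_i\le t\}$.

Order the subjects by $X_i$, placing failures before censorings at a common time and breaking other ties by auxiliary uniform variables. A subject has *rank* $r$ if $r-1$ subjects come after it. Let $\delta_{(r)}$ be the mark at rank $r$. Without ties, the marked ranks are the risk-set sizes at the failure times up to $t$.

### 2.2 Kaplan–Meier and Greenwood quantities

The Kaplan–Meier estimator, the Greenwood sum and Greenwood's estimator are
$$
\widehat S=\prod_r\Big(1-\frac{\delta_{(r)}}r\Big),\qquad
\widehat H=\sum_r\frac{\delta_{(r)}}{r(r-1)},\qquad
\widehat G=\widehat S^2\widehat H .
$$
These expressions telescope over tied failures, so they agree with the usual definitions. Sums run over marked ranks only. Put
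$$
\widehat Q=\sum_r\frac{\delta_{(r)}}{r(r-1)^2},\qquad
\widehat C=\sum_r\frac{\delta_{(r)}}{r(r-1)^3}.
$$
Rodenkirchen's (2024) estimator of the variance of $\widehat G$, applied to these ranks, is
$$
\widehat R=\widehat S^4\Big[2\widehat H^3+\widehat C-4\widehat H\widehat Q
+2\sum_{r>r'}\frac{\delta_{(r)}\delta_{(r')}(2nr-r^2-n+r)}{(n-1)r^2(r-1)^2r'(r'-1)}\Big].
$$
The Thomas–Grunkemeier statistic at the true value $S$ is
$$
W=2\sum_r\delta_{(r)}\Big\{r\log\Big(1+\frac\lambda r\Big)-(r-1)\log\Big(1+\frac\lambda{r-1}\Big)\Big\},
$$
where $\lambda$ solves $\prod_r\{1-\delta_{(r)}/(r+\lambda)\}=S$ with all factors positive. This also telescopes over ties. A statistic is set to zero whenever its formula is undefined.

### 2.3 The failure profile

Let $U_i$ be the conditional probability that a new independent subject would come after subject $i$. The pairs $O_i=(U_i,\delta_i)$ are i.i.d., $U_i$ is uniform on $(0,1)$, and rank $r$ belongs to the $r$th smallest $U_i$. The law of the ranked marks is therefore determined by the *profile*
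$$
\rho(u)=P(\delta=1\mid U=u).
$$
The empirical distribution of the data, from which Efron's bootstrap samples, has profile
$$
\widehat\rho(u)=\delta_{(r)},\qquad (r-1)/n<u\le r/n .
$$

For a multi-index $w=(a_1,\dots,a_k)$ of positive integers, define
$$
I_w(\rho)=\int_{1>u_1>\dots>u_k>0}\ \prod_{i=1}^k\rho(u_i)u_i^{-a_i}\,du .
$$
Write
$$
I_w=I_w(\rho),\qquad \widehat I_w=I_w(\widehat\rho),\qquad \xi_w=\sqrt n\,(\widehat I_w-I_w),\qquad \varepsilon=n^{-1/2}.
$$

We have $I_1=-\log S$. Indeed, the continuous part of the failure distribution contributes its cumulative hazard. An atom of mass $p$ with at-risk probability $y$ occupies $y-p<u<y$ and contributes $-\log(1-p/y)$. Direct integration also gives
$$
\widehat I_1=-\log\widehat S,\qquad \widehat I_2=n\widehat H .
$$
In agreement with Rodenkirchen (2024), put $h=I_2$, $J=I_3$ and $L=I_4$.

### 2.4 Regularity assumptions

Fix $c_0>0$.

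**(A1) Sampling.** The pairs $(T_i,C_i)$ are i.i.d., and $T_i$ is independent of $C_i$.

**(A2) Follow-up.** $P(T>t,\ C\ge t)\ge c_0$. Hence $\rho=0$ on $(0,c_0)$.

**(A3) Overlap.** $\int_0^1\min\{\rho(u),1-\rho(u)\}\,du\ge c_0$.

The integral in (A3) is the mass shared on $[0,t]$ by the non-atomic parts of $P(X\in\cdot\,,\Delta=1)$ and $P(X\in\cdot\,,\Delta=0)$. Under (A2) it is positive, for example, if $T$ and $C$ have positive densities on a common subinterval of $[0,t]$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Constants $c,C$ may change from line to line, and all bounds are uniform over the profiles under consideration. We assume throughout the proofs that $n$ is large.

If $\rho=0$ on $(0,c)$, then $\widehat\rho=0$ on $(0,c/2)$ w.o.p. In the proofs we therefore restrict empirical integrals and sums to $u\ge c/2$, which makes $\widehat I_w$ bounded.

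### 2.5 Regular statistics

An $\mathbb R^d$-valued statistic $\mathcal T_n$ is *regular* if it has an expansion
$$
\mathcal T_n\sim\sum_{a=1}^mB_a\xi_a+\sum_{j\ge1}\varepsilon^jp_j(\xi)\tag{1}
$$
with the following properties.

- Each $p_j$ is a polynomial in finitely many $\xi_w$. Its variables and a bound for its degree do not depend on $\rho$.
- The vectors $B_a$ and the coefficients of each $p_j$ are bounded functions of $\rho$, and $\sum_aB_aB_a^\top\ge c\,\mathrm{Id}$.
- For every $N$, truncation after $j=N$ leaves an error $O(\varepsilon^N)$ w.o.p.

Thus the leading term involves single risk-set sums, while later terms may involve multiple sums of any order. We call the statistic *symmetric* if $p_j(-\xi)=(-1)^{j+1}p_j(\xi)$ for all $j$.

Lemma 4.2 shows that the following statistics are regular and symmetric:
$$
\sqrt n\begin{pmatrix}\widehat S-S\\ n\widehat G-S^2h\end{pmatrix},\qquad
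\mathcal T^S=\frac{g(\widehat S)-g(S)}{g'(\widehat S)\,\widehat G^{1/2}},\qquad
\mathcal T^G=\frac{\widehat G-S^2h/n}{\widehat R^{1/2}},\qquad
\mathcal R=\operatorname{sign}(S-\widehat S)\sqrt W .\tag{2}
$$
Here $g$ is any smooth function on $(0,1)$ with nonvanishing derivative. This includes the identity, logarithmic, log-log and arcsine scales.

## 3 Edgeworth Expansion of Every Order

Let $\varphi_\Sigma$ be the centered normal density with covariance $\Sigma$.

**Theorem 3.1 (Expansion of every order).** Assume (A1)–(A3), and let $\mathcal T_n$ be regular. There are a positive definite matrix $\Sigma$ and polynomials $P_0=1,P_1,P_2,\dots$ such that, for every $N\ge1$,
$$
\boxed{\ \sup_{D\ \mathrm{convex}}\Big|P(\mathcal T_n\in D)-\int_D\sum_{j<N}n^{-j/2}P_j(-\partial)\varphi_\Sigma\Big|\le C_N\,n^{-N/2}.\ }\tag{3}
$$
The constant is uniform over all distributions satisfying (A1)–(A3). The entries of $\Sigma$ and the coefficients of each $P_j$ are fixed polynomials in finitely many $I_w$ and the coefficients of (1). If $\mathcal T_n$ is symmetric, then $P_j$ has the parity of $j$.

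**Corollary 3.2 (Local limit theorem).** Under the same assumptions, fix $A>0$. Uniformly over cubes $D$ of side at least $n^{-A}$ in a fixed bounded set,
$$
P(\mathcal T_n\in D)=\{1+O(n^{-1/2})\}\int_D\varphi_\Sigma .
$$

*Proof.* Apply (3) with $N\ge 2Ad+1$. ∎

Some assumption on the censoring is necessary.

**Proposition 3.3 (Failure without overlap).** Assume (A1), and suppose that $C$ has only $m$ possible values in $[0,t)$, where $m\ge0$. Then every function of the ranked marks has an atom of mass at least $cn^{-m-1/2}$. In particular, (3) fails for $N>2m+1$.

*Proof.* The profile is the indicator of a union of intervals with at most $2m+1$ endpoints in $(0,1)$. The numbers of $U_i$ below these endpoints determine the ranked marks. With probability at least $1/2$, all these numbers are within $C\sqrt n$ of their means. One configuration therefore has probability at least $cn^{-(2m+1)/2}$. ∎

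Without censoring, no function of the ranked marks can be calibrated uniformly over confidence levels with error $o(n^{-1/2})$. The higher accuracy obtained below is made possible by the censoring.

## 4 Stochastic Expansion Framework

Let $\mathbb P_n$ be the empirical law of $O_1,\dots,O_n$, let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and let $F_n$ be the empirical distribution function of the $U_i$. By the inequality $P(\sup_u|F_n(u)-u|>x)\le2e^{-2nx^2}$ (Massart, 1990),
$$
\sup_u|F_n(u)-u|\le\varepsilon\log n\quad\text{w.o.p.}
$$

An *empirical polynomial* is a finite sum of terms $\int k\,d\mathbb G_n^{\otimes m}$, $m\ge0$, with bounded kernels. This class is closed under products. Each kernel may be taken to have mean zero in each argument.

Let $f$ be bounded and centered, with characteristic function $\phi(s)=Ee^{is\cdot f(O)}$. Grouping equal sample indices gives
$$
E\Big[e^{is\cdot\mathbb G_nf}\!\int k\,d\mathbb G_n^{\otimes m}\Big]
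=\sum_\pi\varepsilon^m\frac{n!}{(n-b)!}\,\phi(\varepsilon s)^{n-b}\,
E\Big[k_\pi(O_1,\dots,O_b)\prod_{l=1}^be^{i\varepsilon s\cdot f(O_l)}\Big].\tag{4}
$$
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$, $b$ is the number of blocks, and $k_\pi$ identifies the arguments within each block.

For a singleton block, the factor $e^{i\varepsilon s\cdot f}$ may be replaced by $e^{i\varepsilon s\cdot f}-1$. There are at least $2b-m$ singletons. Hence, with $n=\varepsilon^{-2}$, every term of (4) is analytic in $(\varepsilon,s)$ near the origin. Taking $s=0$ shows that empirical polynomials have bounded moments of all orders.

Define the multiple risk-set sums
$$
M_w=n^{-k}\sum_{r_1>\dots>r_k}\ \prod_{i=1}^k\delta_{(r_i)}(r_i/n)^{-a_i}.
$$

**Lemma 4.1.** Suppose that $\rho=0$ on $(0,c)$.

(a) W.o.p., $\widehat I_w-M_w$ has an asymptotic expansion in positive powers of $1/n$ whose coefficients are fixed linear combinations of the $M_{w'}$. The same holds with $\widehat I$ and $M$ interchanged.

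(b) There are bounded functions $f_w$ and empirical polynomials $Q_{w,j}$ such that
$$
\xi_w=\mathbb G_nf_w+\sum_{j=1}^N\varepsilon^jQ_{w,j}+O(\varepsilon^N)
$$
in every $L^p$, $p<\infty$. Moreover, $|\xi_w|\le\log n$ w.o.p. For a single index,
$$
f_a(u,\delta)=\delta u^{-a}-a\int_u^1\rho(x)x^{-a-1}dx .\tag{5}
$$

(c) Every mixed moment of the $\widehat I_w$ has an expansion in powers of $1/n$ whose coefficients are fixed linear combinations of the $I_{w'}$.

(d) Joint cumulants of order $l$ of fixed polynomials in the $\widehat I_w$ are $O(n^{1-l})$.

*Proof.* (a) Split the integral $\widehat I_w$ according to the cells $((r-1)/n,r/n]$ that contain its variables. Suppose that $l$ variables with total exponent $a$ share the cell with right endpoint $x$. Their integral is $n^{-l}x^{-a}$ times a power series in $1/(nx)$, with constant term one if $l=1$. This gives the first expansion. Repeated substitution inverts it.

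(b) We have
$$
M_w=\int\mathbf 1\{u_1>\dots>u_k\}\prod_i\delta_iF_n(u_i)^{-a_i}\,d\mathbb P_n^{\otimes k},
$$
and only points $u_i\ge c$ contribute. Replace each $F_n(u_i)^{-a_i}$ by its Taylor polynomial of degree $N'-1$ about $u_i$, and call the result $M_w'$. The error is $O((\varepsilon\log n)^{N'})$ w.o.p. and is always bounded.

Now substitute $\mathbb P_n=P+\varepsilon\mathbb G_n$ and $F_n(u)-u=\varepsilon\mathbb G_n\mathbf 1\{U\le u\}$, and use (a) with $N'$ large. This yields the expansion and (5). Hoeffding's inequality bounds the linear term by $\frac12\log n$ w.o.p. The other terms are $o(1)$ w.o.p. by their moment bounds.

(c) Products of the $\widehat I_w$ are linear combinations of the $\widehat I_{w'}$, as one sees by ordering all integration variables. It therefore suffices to treat $EM_w'$. Its $i$th factor is $u_i^{-a_i}$ times a polynomial in $F_n(u_i)/u_i$.

Given sample points at $u_1>\dots>u_k$, the expectation of $\prod_iF_n(u_i)^{j_i}$ is a polynomial in $1/n,u_1,\dots,u_k$ of degree at most $j_i$ in $u_i$. This follows by expanding the product into indicators. Only negative powers of each $u_i$ remain, and integration against $\prod_i\rho(u_i)$ gives the assertion.

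(d) Up to arbitrarily small polynomial errors, the variables are finite sums of terms $\int k\,d\mathbb P_n^{\otimes m}$. Expand a joint cumulant of $l$ such terms over their index tuples. A summand vanishes unless the tuples are connected through shared indices. Connected tuples have at least $l-1$ fewer distinct indices than positions, which gives the factor $n^{1-l}$. ∎

Integration of (5) gives
$$
\operatorname{Var}f_1=h,\qquad \operatorname{Cov}(f_1,f_2)=J+h^2/2,\qquad \operatorname{Var}f_2=L+4I_{(3,2)}-h^2 .
$$
The limiting variance of $\sqrt n(n\widehat G-S^2h)$ is thus
$$
v_G=S^4\operatorname{Var}(f_2-2hf_1)=S^4\{2h^3+L-4hJ+4I_{(3,2)}-h^2\},
$$
as found by Rodenkirchen (2024, 2026).

**Lemma 4.2.** The statistics in (2) are regular and symmetric, uniformly over profiles that vanish on $(0,c)$ and have $I_1,h,v_G\ge c$. The three scalar statistics have limiting variance one.

The lower bounds required here follow from (A2)–(A3) by Lemma 5.1, whose proof does not use this lemma.

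*Proof.* Let $\Psi$ be a smooth function of finitely many variables with $\Psi(0,0)=0$. Since $|\xi_w|\le\log n$ w.o.p., Taylor's formula gives $\varepsilon^{-1}\Psi(\varepsilon\xi,\varepsilon^2)$ an expansion with the required remainder and symmetry. The first two statistics have this form, because $\widehat S=e^{-\widehat I_1}$ and $n\widehat H=\widehat I_2$.

The quantities $n^2\widehat Q$, $n^3\widehat C$ and $n^3\widehat R/\widehat S^4$ expand in powers of $1/n$, with coefficients polynomial in the $M_w$ and hence in the $\widehat I_w$. Their limits are $J$, $L$ and $v_G/S^4$. Thus $\mathcal T^G$ has the same form to every order.

For the likelihood ratio, $u\log(1+\tau/u)$ is an antiderivative of $\log(1+\tau/u)-\tau/(u+\tau)$. With $\tau=\lambda/n$, it follows that $W/(2n)$ is the stationary value of
$$
\int\widehat\rho(u)\log(1+\tau/u)\,du-\tau I_1
=\tau D-\frac{\tau^2}2\widehat I_2+\frac{\tau^3}3\widehat I_3-\cdots,\qquad D=\widehat I_1-I_1 .
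$$
This series converges on a fixed disc. Analytic inversion of the stationarity equation gives, for $|D|$ small,
$$
\frac Wn=\frac{D^2}{\widehat I_2}+\frac{2\widehat I_3D^3}{3\widehat I_2^3}
+\Big(\frac{\widehat I_3^2}{\widehat I_2^5}-\frac{\widehat I_4}{2\widehat I_2^4}\Big)D^4+\cdots .\tag{6}
$$
Each coefficient is a polynomial in $1/\widehat I_2$ and finitely many $\widehat I_a$. Hence $\mathcal R$ also has the required form to every order.

The four leading terms are, respectively,
$$
\big(-S\xi_1,\ S^2(\xi_2-2h\xi_1)\big),\qquad -\xi_1/\sqrt h,\qquad S^2(\xi_2-2h\xi_1)/\sqrt{v_G},\qquad \xi_1/\sqrt h .
$$
They have full rank and the stated variances. ∎

## 5 Derivation of the Edgeworth Expansion

### 5.1 Rich profiles

The bootstrap profile takes only the values zero and one, so it violates (A3). We therefore prove the expansion under a weaker condition that is inherited by resampling. Observations *spell* the binary word formed by their marks in order of decreasing $U$.

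At sample size $n$, call $\rho$ *$(\ell,c)$-rich* if it vanishes on $(0,c)$ and there are at least $cn$ disjoint intervals with the following properties:

- their lengths lie in $[c/n,\,1/(cn)]$;
- in each interval, $\ell$ independent observations conditioned to fall there spell every binary word of length $\ell$ with probability at least $c$.

Richness for $\ell$ implies richness for each smaller length, with a smaller constant, by deleting observations at random.

For a unit vector $e\in\mathbb R^d$, put $\psi_e(x)=\sum_a(e\cdot B_a)x^{-a}$. For fixed $k\ge0$, the function $x^{m+k}\psi_e^{(k)}(x)$ is a polynomial of bounded degree whose coefficient vector is bounded away from zero and infinity. This gives the following property, uniformly in $e$.

**(P)** The set $\{x\in[c/2,1]:|\psi_e^{(k)}(x)|<\kappa\}$ consists of boundedly many intervals, whose total length tends to zero as $\kappa\to0$.

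**Lemma 5.1.**

(a) Under (A2)–(A3), $\rho$ is $(\ell,c)$-rich for every $\ell$, with $c$ depending only on $\ell$ and $c_0$.

(b) If $\rho$ is $(\ell,c)$-rich, then w.o.p. at least $c'n$ of its intervals contain exactly $\ell$ sample points that spell a prescribed word.

(c) If $\rho$ is $(2\ell,c)$-rich, then $\widehat\rho$ is $(\ell,c')$-rich w.o.p.

(d) On rich profiles, $\Sigma=\operatorname{Cov}(\sum_aB_af_a)$ is uniformly positive definite, and $I_1,h,v_G$ are bounded away from zero.

*Proof.* (a) The set $\{c_0/2\le\rho\le1-c_0/2\}$ has measure at least $c_0$. It therefore has relative measure at least $c_0/2$ in at least $c_0n/2$ of the cells $((r-1)/n,r/n]$. In such a cell every word has probability at least $(c_0/2)^{2\ell}$.

(b) Each interval has the stated property with probability bounded below. Changing one observation changes the number of such intervals by at most two. Apply the bounded differences inequality (McDiarmid, 1989).

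(c) By (b), there are w.o.p. at least $c'n$ disjoint blocks of $2\ell$ consecutive ranks spelling $0101\cdots01$. On the corresponding intervals of length $2\ell/n$, the profile $\widehat\rho$ produces every word of length $\ell$ with probability at least $(2\ell)^{-\ell}$.

(d) By (5), $e\cdot\sum_aB_af_a$ equals $\delta\psi_e(u)$ plus a Lipschitz function of $u$. Both marks have conditional probability at least $c$ in each of the intervals. The conditional variance there is thus at least $c'\psi_e(x)^2-C/n$, for any $x$ in the interval. The intervals have total length at least $c^2$, so (P) gives $e^\top\Sigma e\ge c''$. The bounds for $h$ and $v_G$ are special cases, and $I_1\ge\int\rho\ge c^3$. ∎

In Sections 5.2–5.4, $\rho$ is rich and $\mathcal T$ is a finite truncation of the right side of (1).

### 5.2 Low frequencies

**Lemma 5.2.** There are polynomials $P_j$ with the structure stated in Theorem 3.1 such that, for every $N$,
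$$
\sup_{|s|\le n^{1/4}}\Big|Ee^{is\cdot\mathcal T}-e^{-s^\top\Sigma s/2}\sum_{j<N}\varepsilon^jP_j(is)\Big|=O(n^{-N/4}).
$$
The polynomial $P_j$ does not depend on $p_{j+1},p_{j+2},\dots$.

*Proof.* By Lemma 4.1(b), $\mathcal T=\mathbb G_nf+\Gamma+O(\varepsilon^N)$ in $L^1$. Here $f$ is the centered version of $\sum_aB_af_a$, and $\Gamma=\sum_{j=1}^N\varepsilon^jQ_j$ for empirical polynomials $Q_j$. Expanding $e^{is\cdot\Gamma}$ to degree $N-1$ costs $O((\varepsilon|s|)^N)=O(n^{-N/4})$.

Each resulting expectation is given by (4). By Lemma 5.1(d), $|\phi(\varepsilon s)|^{n-b}\le e^{-c|s|^2}$ on the present range, so these terms are negligible for $|s|>\log n$. For $|s|\le\log n$, Taylor expansion in $\varepsilon$ gives $e^{-s^\top\Sigma s/2}$ times polynomials in $s$, with remainder $O(\varepsilon^N\log^Cn)$. This defines the $P_j$, and their degrees are bounded independently of $\rho$.

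By the analyticity noted after (4), the derivatives of $e^{-s^\top\Sigma s/2}P_j(is)$ at zero are, up to powers of $i$, the coefficients of $\varepsilon^j$ in the moments of $\mathcal T$. Lemma 4.1(c) therefore gives the polynomial dependence on the $I_w$. It also shows that a moment of degree $l$ in the $\xi_w$ contains only powers $\varepsilon^j$ with $j\equiv l \pmod 2$. This proves the parity statement. ∎

### 5.3 Thue–Morse exchanges

Enlarge $m$ so that it bounds the lengths and entries of all multi-indices in $\mathcal T$. Work in the algebra of noncommutative polynomials in symbols $\mathsf e_1,\dots,\mathsf e_m$, with terms of degree above $m$ discarded. Put
$$
\mathsf A(x)=\sum_ax^{-a}\mathsf e_a,\qquad
\widehat{\mathbf I}=1+\sum_w\widehat I_w\,\mathsf e_{a_1}\cdots\mathsf e_{a_k}.
$$
Splitting the integrals at the cell boundaries gives the identity of Chen (1957),
$$
\widehat{\mathbf I}=g_ng_{n-1}\cdots g_1,\tag{7}
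$$
where $g_r$ is the same series for the $r$th cell alone. Every factor is $1+O(1/n)$, so all partial products are bounded.

An unmarked cell has $g_r=1$. A marked cell with $x=r/n\ge2c/3$ has $g_r=1+E_0(x)$, where $E_0(x)=n^{-1}\mathsf A(x)+O(n^{-2})$. In this subsection, all bounds also hold after any fixed number of differentiations in $x$.

Define binary words of length $2^k$ by
$$
\mathsf a_0=0,\quad \mathsf b_0=1,\qquad \mathsf a_{k+1}=\mathsf a_k\mathsf b_k,\quad \mathsf b_{k+1}=\mathsf b_k\mathsf a_k .
$$
Consider the block of $2^k$ ranks descending from $nx$, where $x\ge3c/4$. Denote its contribution to (7) by $G_k(x)$ if it spells $\mathsf a_k$, and by $G_k(x)+E_k(x)$ if it spells $\mathsf b_k$.

**Lemma 5.3.** We have $E_k=O(n^{-k-1})$. The element $E_k$ has no constant term, and its part of degree one is
$$
2^{k(k-1)/2}\,n^{-k-1}\mathsf A^{(k)}(x)+O(n^{-k-2}).
$$

*Proof.* The case $k=0$ was stated above. With $x'=x-2^k/n$,
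$$
E_{k+1}(x)=E_k(x)G_k(x')-G_k(x)E_k(x').
$$
Since $G_k=1+O(1/n)$, the right side is $E_k(x)-E_k(x')+O(n^{-k-2})$, which is $O(n^{-k-2})$. Its part of degree one is exactly that of $E_k(x)-E_k(x')$. Induction completes the proof. ∎

### 5.4 High frequencies

**Proposition 5.4.** Let $k\ge0$, and let $\rho$ be $(2^k,c)$-rich. For every $A$,
$$
\sup_{n^{k+1/4}\le|s|\le n^{k+5/4}}\big|Ee^{is\cdot\mathcal T}\big|=O(n^{-A}).
$$

*Proof.* Put
$$
e=s/|s|,\qquad \mu=|s|\,n^{-k-1/2}\in[n^{-1/4},n^{3/4}],\qquad \bar\mu=\min(1,\mu).
$$
Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$.

*Step 1: independent bits.* Call one of the intervals in the definition of richness *active* if it contains exactly $2^k$ sample points and these spell $\mathsf a_k$ or $\mathsf b_k$. Its *bit* is zero in the first case and one in the second.

Condition on the observations outside the intervals, the number of points in each interval, the set of active intervals, and the words in the inactive ones. Each active interval now occupies a fixed block of ranks. The bits are independent, with success probabilities in $[c,1-c]$. W.o.p. there are at least $c_1n$ active blocks, by Lemma 5.1(b), and all of them lie above rank $3cn/4$.

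*Step 2: most phases avoid the lattice.* Let $\Pi_r^+$ and $\Pi_r^-$ be the products in (7) over the ranks greater than $r$ and at most $r-2^k$, respectively. Regard the derivative of $\mathcal T$ with respect to $\xi$ as a linear map $\nabla\mathcal T(\xi)$ on the algebra. For $r\ge3cn/4$, define the phase
$$
\Theta(r)=\sqrt n\;s\cdot\nabla\mathcal T(\xi)\big[\Pi_r^+E_k(r/n)\Pi_r^-\big].
$$
This is the first-order effect on $s\cdot\mathcal T$ of an exchange starting at rank $r$.

Suppose that all $|\xi_w|\le\log n$. The leading term of $\mathcal T$ depends only on the degree-one part of the bracket, which is that of $E_k(r/n)$. The rest of $\nabla\mathcal T$ is $O(\varepsilon\log^Cn)$. Moreover, $\Pi_r^\pm$ change by $O(1/n)$ when $r$ changes by one. Lemma 5.3 therefore gives
$$
\Theta(r)=\mu\big\{2^{k(k-1)/2}\psi_e^{(k)}(r/n)+\chi(r)\big\},
$$
where $\chi(r)=o(1)$ and $\chi(r+1)-\chi(r)=o(1/n)$ uniformly.

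By (P), choose $\kappa>0$ so that $|\psi_e^{(k)}(r/n)|\ge\kappa$ and $|\psi_e^{(k+1)}(r/n)|\ge\kappa$ for all but $c_1n/4$ ranks. The remaining ranks form boundedly many runs. On each run, $\Theta$ is monotone with steps of size at least $\kappa\mu/(2n)$, and $\kappa\mu/2\le|\Theta|\le C\mu$.

Let $\eta<\min(1,\kappa/2)$, and count the ranks in these runs with $\|\Theta(r)\|<\eta\bar\mu$. The lattice point zero contributes none. At most $C\mu$ other lattice points can contribute, each for at most $1+4\eta n/(\kappa\mu)$ ranks per run. The count is thus at most $C\mu+C\eta n/\kappa$. For a small fixed $\eta$, this is below $c_1n/4$.

Consequently, w.o.p. at least half of the active blocks have $\|\Theta\|\ge\eta\bar\mu$.

*Step 3: a sparse set of bits.* Independently of the bits, choose uniformly at random
$$
q=\lceil\bar\mu^{-2}\log^2n\rceil=O(n^{1/2}\log^2n)
$$
active blocks. By Hoeffding's inequality for sampling without replacement, w.o.p. at least $q/4$ of them have $\|\Theta\|\ge\eta\bar\mu$.

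Condition also on this choice and on all other bits. The chosen bits $\zeta_1,\dots,\zeta_q$ remain independent. Let $\xi^0$ and $\Theta_1^0,\dots,\Theta_q^0$ be the values of $\xi$ and of the chosen phases when all $\zeta_i$ are set to zero. These values are determined by the conditioning.

Setting the bits to zero changes the partial products by $O(qn^{-k-1})$, and it changes $\xi$ by $O(qn^{-k-1/2})=O(\log^2n)$. The second derivatives of $\mathcal T$ are $O(\varepsilon\log^Cn)$ on this range. Each phase therefore changes by
$$
O(\mu q\,n^{-k-1}\log^Cn)=o(\bar\mu).
$$
Hence, w.o.p., the conditioning satisfies $|\xi^0|\le C\log^2n$ and $\|\Theta_i^0\|\ge\eta\bar\mu/2$ for at least $q/4$ indices. Fix such a conditioning.

*Step 4: interactions between exchanges.* By (7), $\widehat{\mathbf I}$ is a polynomial in the $\zeta_i$. Its degree is at most $m$, because $E_k$ has no constant term. A coefficient of degree $l$ is $O(n^{-l(k+1)})$. Thus
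$$
s\cdot\mathcal T=\text{const}+\sum_i\Theta_i^0\zeta_i+\Gamma(\zeta),
$$
where $\Gamma$ is a polynomial of bounded degree with coefficients of size $n^{O(1)}$. Taylor's formula gives
$$
|\Gamma|\le C|s|\big\{\sqrt n\,(qn^{-k-1})^2+\varepsilon(qn^{-k-1/2})^2\log^Cn\big\}
\le C\mu q^2n^{-k-1}\log^Cn\le n^{-1/5}.
$$
The last step uses $\mu\bar\mu^{-4}\le n^{3/4}$.

Replace $e^{i\Gamma}$ by a Taylor polynomial of fixed degree, with error $O(n^{-A})$. This produces $n^{O(1)}$ monomials with coefficients of size $n^{O(1)}$, each involving boundedly many bits.

Every bit absent from a monomial contributes a factor $|Ee^{i\Theta_i^0\zeta_i}|\le\exp(-c\|\Theta_i^0\|^2)$. The expectation of a monomial times $\exp(i\sum_i\Theta_i^0\zeta_i)$ therefore has modulus at most
$$
\exp\{-c(q/4-C)\bar\mu^2\}\le\exp(-c'\log^2n).
$$
Summing over the monomials and removing the conditioning proves the proposition. ∎

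### 5.5 Fourier inversion

By Lemma 5.1(a), Theorem 3.1 follows from the next statement.

**Proposition 5.5.** For a regular statistic and every $N\ge1$ and $c>0$, the bound (3) holds for large $n$, uniformly over $(2^N,c)$-rich profiles.

*Proof.* Let $\mathcal T$ be (1) truncated after $j=N+1$. Let $\omega$ be its Edgeworth density with $N'$ terms, where $N'$ is large. Apply Lemma 5.2, and apply Proposition 5.4 with $k=0,\dots,N$. The Fourier transforms of $\omega$ and of the law of $\mathcal T$ then differ by $O(n^{-N'/4})$ for $|s|\le n^{N+1}$.

Put $\mathcal T'=\mathcal T+n^{-N}\mathcal N$, with $\mathcal N$ an independent standard normal vector. The Gaussian factor makes larger frequencies negligible. Fourier inversion shows that the density of $\mathcal T'$ is uniformly within
$$
O\big(n^{d(N+1)-N'/4}+n^{-2N}\big)=O(n^{-2N})
$$
of $\omega$. Both have negligible mass outside a ball of radius $C\log n$. Their $L^1$ distance is therefore $O(\varepsilon^N)$.

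Finally, $|\mathcal T_n-\mathcal T'|\le C\varepsilon^{N+1}\log n$ w.o.p. The points of the ball within this distance of the boundary of a convex set have volume $O(\varepsilon^{N+1}\log^dn)$. Thus $P(\mathcal T_n\in D)=\int_D\omega+O(\varepsilon^N)$. Dropping the terms of $\omega$ with $j\ge N$ gives (3). ∎

## 6 Corrected Confidence Procedures

### 6.1 The iterated bootstrap

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take $\mathcal T_n=\mathcal T^S$ or $\mathcal T_n=\mathcal T^G$. Following Beran (1987), define
$$
\pi_0=\Phi(\mathcal T_n),\qquad H_j(x;\rho)=P_\rho(\pi_j\le x),\qquad \pi_{j+1}=H_j(\pi_j;\widehat\rho).
$$
Thus $\pi_1$ is the bootstrap-$t$ p-value, $\pi_2$ is the double bootstrap p-value, and so on. Resampling is from the observed pairs $(X_i,\Delta_i)$, and bootstrap distributions are evaluated exactly. Inverting $\pi_j$ gives confidence limits for $S$, or for the first-order Kaplan–Meier variance $S^2h/n$.

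**Theorem 6.1 (Accuracy of every bootstrap iterate).** Under (A1)–(A3), for every fixed $j\ge0$,
$$
\boxed{\ \sup_{0\le x\le1}|P(\pi_j\le x)-x|\le C_j\,n^{-(j+1)/2},\ }
$$
uniformly over the distributions satisfying these assumptions.

*Proof.* Call a coefficient *smooth* if it is a smooth function of finitely many $I_w$ on the set where $I_1,h,v_G>0$. By Lemma 5.1(d), rich profiles stay in a compact part of this set.

We construct formal series $\mathcal T^{(j)}$ of the form (1), with smooth coefficients and the same leading term as $\mathcal T_n$. Write $\mathcal T_N^{(j)}$ for the truncation after $\varepsilon^N$. The series will have two properties:

(i) its Edgeworth polynomials $P_1,\dots,P_j$ vanish;

(ii) for every $N$ there is an $\ell$ such that, for every $c$, $\pi_j=\Phi(\mathcal T_N^{(j)})+O(\varepsilon^N)$ w.o.p., uniformly over $(\ell,c)$-rich profiles.

For $j=0$ this is Lemma 4.2. Suppose that both properties hold for $j$. For sufficiently rich profiles, Proposition 5.5 gives
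$$
P_\rho(\mathcal T_N^{(j)}\le z)=\Phi(z)+\sum_{j<i<N}\varepsilon^i\,\tilde q_i(z;\rho)\varphi(z)+O(\varepsilon^N),\tag{8}
$$
where the $\tilde q_i$ are polynomials with smooth coefficients.

As a function of $x=\Phi(z)$, the main part of (8) has a derivative that is polynomial in $\Phi^{-1}(x)$. Changing $x$ by $O(\varepsilon^N)$ within $[0,1]$ therefore changes it by $O(\varepsilon^{N-1})$. By (ii), $H_j(\Phi(z);\rho)$ has the expansion (8) with remainder $O(\varepsilon^{N-1})$, uniformly in $z$. Taking $N=j+2$ gives the bound of the theorem for $j$.

For $|z|\le C\log n$, successive Taylor expansion rewrites this as
$$
H_j(\Phi(z);\rho)=\Phi\Big(z+\sum_{j<i<N}\varepsilon^iq_i(z;\rho)\Big)+O(\varepsilon^{N-1}).
$$
The polynomials $q_i$ have smooth coefficients, do not depend on $N$, and satisfy $q_{j+1}=\tilde q_{j+1}$. After doubling $\ell$, Lemma 5.1(c) allows us to apply this formula at $\widehat\rho$ w.o.p. Define
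$$
\mathcal T^{(j+1)}=\mathcal T^{(j)}+\sum_{i>j}\varepsilon^iq_i(\mathcal T^{(j)};\widehat\rho),\tag{9}
$$
and expand the coefficients using $\widehat I_w=I_w+\varepsilon\xi_w$. This is again a series of the form (1). It satisfies (ii), since $N$ is arbitrary.

The first term added in (9) is $\varepsilon^{j+1}q_{j+1}(\cdot\,;\rho)$, evaluated at the leading term of $\mathcal T_n$. That leading term is asymptotically standard normal. In the construction of Lemma 5.2, the addition changes the coefficient of $\varepsilon^{j+1}$ by
$$
is\int e^{isz}q_{j+1}(z;\rho)\varphi(z)\,dz,
$$
which is the Fourier transform of $-(q_{j+1}\varphi)'$. It therefore cancels the first correction in (8), and (i) holds for $j+1$. ∎

**Remark 6.2.** The proof also gives a method without resampling. At each step, retain only the term $i=j+1$ in (9). Every correction is then a finite formula in the counts, and the same cancellation gives the same order of accuracy.

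### 6.2 Bartlett correction

Define
$$
b=\frac L{2h^2}-\frac{J^2}{3h^3}+\frac h{12},\qquad
\boxed{\ \widehat b=\frac{\widehat C}{2\widehat H^2}-\frac{\widehat Q^2}{3\widehat H^3}+\frac{\widehat H}{12}.\ }
$$
The statistic $\widehat b$ estimates $b/n$. The Cauchy–Schwarz inequality gives $J^2\le hL$ and $\widehat Q^2\le\widehat H\widehat C$, so $b>0$ and $\widehat b\ge0$.

**Theorem 6.3 (Bartlett correction of the Thomas–Grunkemeier statistic).** Under (A1)–(A3), uniformly in $x\ge0$ and over the distributions satisfying these assumptions,
$$
P(W\le x)=P(\chi_1^2\le x)-\frac bn\sqrt x\,\varphi(\sqrt x)+O(n^{-2}),
$$
and
$$
\boxed{\ P\{W\le(1+\widehat b)x\}=P(\chi_1^2\le x)+O(n^{-2}).\ }
$$

*Proof.* By the proof of Lemma 4.2, both $\mathcal R$ and $\mathcal R/(1+\widehat b)^{1/2}$ are regular and symmetric. Apply Theorem 3.1 with $N=4$ and $D=[-\sqrt x,\sqrt x]$. The terms $j=1,3$ vanish by parity, so it remains to find $P_2$. Moments below refer to sufficiently long truncations of the stochastic expansions.

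Put
$$
\sigma=\sqrt h,\quad \alpha=J/\sigma^3,\quad \beta=L/\sigma^4,\qquad Z=\xi_1/\sigma,\quad V=\xi_2/\sigma^2,\quad K=\xi_3/\sigma^3 .
$$
By Lemma 4.1(c) and (d), there are constants such that
$$
\begin{gathered}
EZ=\varepsilon m_1,\qquad EV=\varepsilon m_2,\qquad \operatorname{Var}Z=1+\varepsilon^2(\nu+m_2),\\
\operatorname{Cov}(Z,V)=\gamma,\qquad \operatorname{Cov}(Z,K)=\gamma',\qquad \operatorname{Var}V=v,\\
\kappa_3(Z)=\varepsilon k_3,\qquad \kappa(Z,Z,V)=\varepsilon k',\qquad \kappa_4(Z)=\varepsilon^2k_4 .
\end{gathered}\tag{10}
$$
Here $\kappa$ denotes a cumulant, and each equality omits terms at least two powers of $\varepsilon$ beyond those shown. Appendix Lemma 8.2 gives
$$
\begin{gathered}
m_1=\sigma/2,\qquad \gamma=\alpha+m_1,\qquad \nu=2m_1^2,\qquad k_3=3\gamma-2\alpha,\\
k_4=6k'+6\beta-3v-8\gamma',\qquad k'=v+2\gamma'-2\beta+\tfrac83m_1^2 .
\end{gathered}\tag{11}
$$

By (6), up to terms of order $\varepsilon^3$,
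$$
\begin{aligned}
W&=Z^2(1-\varepsilon V+\varepsilon^2V^2)+\tfrac23\varepsilon(\alpha+\varepsilon K-3\varepsilon\alpha V)Z^3+\varepsilon^2(\alpha^2-\tfrac12\beta)Z^4,\\
W^2&=Z^4(1-2\varepsilon V+3\varepsilon^2V^2)+\tfrac43\varepsilon(\alpha+\varepsilon K-4\varepsilon\alpha V)Z^5+\varepsilon^2(\tfrac{22}9\alpha^2-\beta)Z^6 .
\end{aligned}
$$
In particular, $\mathcal R=Z+\varepsilon(\alpha Z^2/3-ZV/2)+O(\varepsilon^2)$. Hence
$$
\kappa_3(\mathcal R)=\varepsilon(k_3+2\alpha-3\gamma)+O(\varepsilon^3)=O(\varepsilon^3).
$$
Cumulants of order at least five are $O(\varepsilon^3)$ by Lemma 4.1(d). It follows that $P_2(z)=c_2z^2+c_4z^4$. The coefficients of $\varepsilon^2$ in $EW$ and $EW^2$ are then $2c_2$ and $12c_2+24c_4$.

To the required order, (10) gives
$$
\begin{aligned}
EZ^2&=1+\varepsilon^2(\nu+m_2+m_1^2), & EZ^3&=\varepsilon(k_3+3m_1),\\
EZ^4&=3+\varepsilon^2\{6(\nu+m_2+m_1^2)+4m_1k_3+k_4\}, & EZ^5&=\varepsilon(10k_3+15m_1),\\
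EZ^4V&=\varepsilon\{3m_2+4\gamma(k_3+3m_1)+6k'\}, & EZ^2V&=\varepsilon(m_2+2m_1\gamma+k').
\end{aligned}
$$
All other moments may be replaced by their Gaussian limits. The coefficient of $\varepsilon^2$ in $EW$ is therefore
$$
\nu+m_1^2-2m_1\gamma-k'+v+2\gamma^2+\tfrac23\alpha(k_3+3m_1)+2\gamma'-6\alpha\gamma+3\alpha^2-\tfrac32\beta .
$$
The coefficient in $EW^2$ is
$$
\begin{aligned}
&6\nu+6m_1^2+4m_1k_3+k_4-8\gamma(k_3+3m_1)-12k'+9v+36\gamma^2\\
&\qquad+\tfrac{20}3\alpha(2k_3+3m_1)+20\gamma'-80\alpha\gamma+\tfrac{110}3\alpha^2-15\beta .
\end{aligned}
$$
Substitution of (11) reduces these to
$$
\tfrac12\beta-\tfrac13\alpha^2+\tfrac13m_1^2=b
\qquad\text{and}\qquad
3\beta-2\alpha^2+2m_1^2=6b .
$$
Thus $P_2(z)=bz^2/2$, which proves the first assertion.

Since $n\widehat b$ has leading term $b$, division of $W$ by $1+\widehat b$ subtracts $b$ and $6b$ from these two coefficients. The third cumulant of the signed root remains $O(\varepsilon^3)$. The corrected root therefore has $P_2=0$, which proves the second assertion. ∎

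**Remark 6.4 (The uncensored case).** Without censoring, $h=S^{-1}-1$, $J=(S^{-2}-1)/2$ and $L=(S^{-3}-1)/3$. Then
$$
b=\frac{1-S(1-S)}{6S(1-S)},
$$
which is the formal Bartlett factor of the binomial likelihood ratio. This checks the formula. The error bound of Theorem 6.3 does not hold in that case, by Proposition 3.3.

## 7 Discussion

Under positive follow-up probability and overlap, the uncertainty of Greenwood's standard error can be corrected for to any order. The corrections depend on the population only through the integrals $I_w$. Estimating these integrals produces another regular statistic, so the same theorem applies at the next step.

For two-sided likelihood intervals the outcome is simple. The uncorrected Thomas–Grunkemeier interval undercovers at order $1/n$, and multiplying its critical value by $1+\widehat b$ reduces the error to $O(n^{-2})$. The pairwise sum needed for the variance of Greenwood's estimator cancels from this correction.

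The results are asymptotic and concern one fixed time. The constants supplied by the proof grow rapidly with the order, because long Thue–Morse patterns are rare. We make no claim about the sample size at which a given correction becomes useful, and Theorem 6.1 does not include Monte Carlo error.

Several questions remain. Overlap is sufficient for expansions of every order, and finitely supported censoring rules them out. We have not classified the remaining cases, in which failures and censoring are mutually singular and alternate infinitely often. The proof also requires the leading term of the statistic to consist of single risk-set sums. Extending the exchange argument to several groups would be a route to corresponding results for the log-rank statistic.

## 8 Appendix

This appendix proves the relations (11). The use of a mean-one martingale as a source of Bartlett identities follows Mykland (1995).

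**Lemma 8.1 (Two product identities).** Under (A1)–(A2), for $i=0,1$,
$$
E\Big[e^{-\theta I_1}\prod_r\Big(1+\frac{\theta\delta_{(r)}}{r+i}\Big)\Big]=1-\frac{i\,\theta h}{n+1},\tag{12}
$$
up to an exponentially small error in each Taylor coefficient in $\theta$.

*Proof.* Let $Y(x)=\#\{l:U_l\le e^{-x}\}$ for $0\le x\le-\log c_0$. This is a pure death process with rate $Y$. A death at time $x$ has rank equal to the pre-jump value of $Y$, and is marked with probability $\rho=\rho(e^{-x})$.

Let $\Pi_i(x)$ be the product in (12) over deaths up to $x$, multiplied by $\exp\{-\theta\int_0^x\rho(e^{-x'})dx'\}$. While $Y\ge1$, its drift is
$$
\theta\rho\,\Pi_i\Big(\frac Y{Y+i}-1\Big)=-\frac{i\,\theta\rho\,\Pi_i}{Y+i}.
$$
The drift of $e^{-x}\Pi_1/(Y+1)$ is
$$
e^{-x}\Pi_1\Big[-\frac{1+\theta\rho}{Y+1}+Y\Big\{\frac1Y\Big(1+\frac{\theta\rho}{Y+1}\Big)-\frac1{Y+1}\Big\}\Big]=0 .
$$
The process reaches zero on this time interval with probability $(1-c_0)^n$, and each Taylor coefficient of $\Pi_i$ is polynomially bounded in $n$. Up to the stated error, we therefore have $E\Pi_0=1$ and $E\{\Pi_1/(Y+1)\}=e^x/(n+1)$. Integrating the drift of $\Pi_1$ and using $\int e^x\rho(e^{-x})dx=h$ proves (12). ∎

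**Lemma 8.2 (Cumulant relations).** The constants in (10) satisfy (11).

*Proof.* Write the random variable in (12) as $e^{\ell_i}$. For a positive integer $\theta$,
$$
\log\Big(1+\frac\theta{r+i}\Big)=\sum_{l=i+1}^{i+\theta}\int_{r-1}^r\frac{dx}{x+l}.
$$
Consequently,
$$
\ell_i\sim\theta(\widehat I_1-I_1)+\sum_{a\ge1}(-1)^an^{-a}\widehat I_{a+1}\sum_{l=i+1}^{i+\theta}l^a .
$$
At every order in $1/r$, both sides of the preceding logarithmic identity are polynomials in $\theta$. The expansion therefore holds coefficientwise in $\theta$.

Put $\theta=z/(\varepsilon\sigma)$. All identities below are read coefficientwise in $z$. We obtain
$$
\ell_0=zZ-\tfrac12(z^2+\varepsilon\sigma z)(1+\varepsilon V)
+\varepsilon\big(\tfrac13z^3+\tfrac12\varepsilon\sigma z^2\big)(\alpha+\varepsilon K)
-\tfrac14\varepsilon^2\beta z^4+O(\varepsilon^3).
$$
Expand $\log Ee^{\ell_0}=0$ in cumulants. The coefficients of $\varepsilon$ and $\varepsilon^2$ give
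$$
\begin{aligned}
0&=z\Big(m_1-\frac\sigma2\Big)+z^3\Big(\frac{k_3}6-\frac\gamma2+\frac\alpha3\Big),\\
0&=\frac{z^2}2(\nu-\sigma\gamma+\sigma\alpha)
+z^4\Big(\frac{k_4}{24}-\frac{k'}4+\frac v8+\frac{\gamma'}3-\frac\beta4\Big).
\end{aligned}\tag{13}
$$

Next,
$$
\ell_1-\ell_0=-\varepsilon\sigma z+\varepsilon^2\sigma(\alpha z^2-zV)
+\varepsilon^3\sigma(z^2K-\beta z^3+2\alpha\sigma z)+O(\varepsilon^4).
$$
Let $E^*[\,\cdot\,]=E[e^{\ell_0}\,\cdot\,]/Ee^{\ell_0}$. The random part of $\ell_1-\ell_0$ is of order $\varepsilon^2$, so (12) implies
$$
E^*(\ell_1-\ell_0)=\log\Big(1-\frac{\varepsilon\sigma z}{1+\varepsilon^2}\Big)+O(\varepsilon^4).
$$
By (10),
$$
E^*V=\gamma z+\varepsilon\{m_2+\tfrac12(k'-v)z^2\}+O(\varepsilon^2),\qquad E^*K=\gamma'z+O(\varepsilon).
$$
Comparing the coefficients of $\varepsilon^2z^2$ and $\varepsilon^3z^3$ yields
$$
\alpha-\gamma=-\frac\sigma2,\qquad -\frac{k'-v}2+\gamma'-\beta=-\frac{\sigma^2}3 .
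$$
Together with (13), these are the relations (11). ∎

## References

Albers, W., P. J. Bickel and W. R. van Zwet (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* 4, 108–156.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Bhattacharya, R. N. and J. K. Ghosh (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

Bickel, P. J., F. Götze and W. R. van Zwet (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14, 1463–1484.

Bloznelis, M. and F. Götze (2022). Edgeworth approximations for distributions of symmetric statistics. *Probab. Theory Related Fields* 183, 1153–1235.

Chang, M. N. (1991). Edgeworth expansion for the Kaplan–Meier estimator. *Comm. Statist. Theory Methods* 20, 2479–2494.

Chen, K. and S.-H. Lo (1996). On bootstrap accuracy with censored data. *Ann. Statist.* 24, 569–595.

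Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 163–178.

Diaconis, P. and R. Hough (2021). Random walk on unipotent matrix groups. *Ann. Sci. Éc. Norm. Supér.* 54, 587–625.

DiCiccio, T., P. Hall and J. Romano (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.

Efron, B. (1981). Censored data and the bootstrap. *J. Amer. Statist. Assoc.* 76, 312–319.

Greenwood, M. (1926). *The Natural Duration of Cancer.* Reports on Public Health and Medical Subjects 33. London: HMSO.

Gross, S. T. and T. L. Lai (1996). Bootstrap methods for truncated and censored data. *Statist. Sinica* 6, 509–530.

Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

Kaplan, E. L. and P. Meier (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

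Lai, T. L. and J. Q. Wang (1993). Edgeworth expansions for symmetric statistics with applications to bootstrap methods. *Statist. Sinica* 3, 517–542.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.

Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* 33, 225.

Rodenkirchen, J. (2024). Quantifying the uncertainty of uncertainty – extending Greenwood's formula to variances. arXiv:2406.07994, revised version.

Rodenkirchen, J. (2026). First-order asymptotics of Greenwood's variance estimator. arXiv:2611.41204.

Thomas, D. R. and G. L. Grunkemeier (1975). Confidence interval estimation of survival probabilities for censored data. *J. Amer. Statist. Assoc.* 70, 865–871.
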